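# Certifying Generalization by Dividing Signal by Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the test loss of a trained model be certified without held-out or unlabeled data, even after the model has memorized its training set? We show that it can for least-squares gradient descent on fixed features. For each training example, we divide its residual curve on the true labels by its averaged residual curve on $m$ random labelings, treating both as power series. The quotients give an estimate of the test loss and a confidence interval around it. For i.i.d. data and a bounded Lipschitz test loss, the interval is valid for every distribution, kernel and training time, including the minimum-norm interpolator. Validity needs no moment, spectral or stability assumption.

The width depends on the data. For plain gradient descent with a small enough stepsize, it vanishes once $\min\{m,n\}$ exceeds $B^2V$ by logarithmic factors. Here $n$ is the sample size, $V$ is the test squared error on random labels, and $B^2$ bounds the mean squared peak of a test residual on true labels. Benign and tempered overfitting with bounded $B$ and $V$ can therefore be certified from training residuals alone. If the corresponding bounds hold for every example and $m\ge n$, the width is $\widetilde O(B\sqrt{V/n})$ at fixed confidence. A lower bound shows that the rate $\sqrt{V/n}$ is optimal.

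## 1. Introduction

The usual evidence that a model generalizes is its loss on data withheld from training. Teng et al. (2023) proposed a different source of evidence: train again on random labels, and compare how well signal and noise are fitted. Their REF Complexity, a ratio of two training losses, correlates strongly with test accuracy. They left two questions open. Can such a comparison give the test error itself, beyond its trend? And can it work when both runs memorize their labels, so that the ratio becomes $0/0$?

These questions are difficult even for linear models. Bartlett & Long (2021) asked whether interpolating predictors admit good data-dependent bounds. They proved, under a mild regularity condition, that a valid excess-risk bound depending only on the fitted model, the sample size and the confidence must sometimes be loose. The available guarantees fall roughly into three groups:

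- **(a)** Norm and uniform stability bounds need few assumptions, but are generally loose once noisy labels are interpolated.
- **(b)** High-dimensional risk estimates are accurate, but assume structure in the feature distribution.
- **(c)** Cross-validation is accurate for stable algorithms, but the required stability is a property of the unknown distribution.

A practitioner holding one dataset cannot tell whether the hypotheses of (b) or (c) hold.

In this paper, we remove those hypotheses for least-squares training on any fixed feature map, such as a pretrained representation or a neural tangent kernel. We take the signal-to-noise ratio separately for each example, and over the whole course of training. Informally, the resulting *REF quotient* is

$$
\text{held-out residual of example } i\;\approx\;\frac{\text{its training residual curve on true labels}}{\text{its training residual curve on random labels}}. \tag{1}
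$$

At interpolation, (1) becomes a ratio of areas under two curves, which stays meaningful when both training losses vanish.

The noise runs have two uses. Their mean is the denominator of (1). Their disagreement shows whether (1) can be trusted. Proving the second claim is the main difficulty, because it requires stability observed on the training set to imply stability at unseen points.

Our contributions are as follows.

1. We construct a confidence interval for the realized test loss from training residuals alone. For a bounded Lipschitz test loss, it is valid under every i.i.d. distribution and at every training time (Theorem 4.2).
2. We prove that leave-one-out validation of least squares certifies its own accuracy: the usual stability assumption can be replaced by a statistic of the sample (Theorem 4.3).
3. For plain gradient descent with a small enough stepsize, we bound the width through the test errors on signal and noise (Theorem 4.5). We also show that no estimator beats the rate $\sqrt{V/n}$ in general (Theorem 4.6).

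The results do not cover feature learning or cross-entropy training.

## 2. Related Work

**Algorithmic stability** has long been used to analyze leave-one-out estimates (Rogers & Wagner, 1978; Kearns & Ron, 1999; Bousquet & Elisseeff, 2002). It yields confidence intervals (Bayle et al., 2020) and tight generalization bounds (Gastpar et al., 2024). In these results, stability is either assumed or derived from regularization. For black-box algorithms, it essentially cannot be tested at the available sample size (Kim & Barber, 2023). We use the algebra of least squares to make it testable.

**Bounds for interpolators.** Interpolation can be benign (Bartlett et al., 2020) or tempered (Mallinar et al., 2022), and Koehler et al. (2021) give sharp bounds for Gaussian features. The negative result of Bartlett & Long (2021) does not apply here. Our interval uses more than the fitted model, and it concerns the risk rather than the excess risk.

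**Predicting generalization errors.** The closest work is that of Patil et al. (2024). They prove that leave-one-out validation is consistent along gradient descent, assuming proportional dimension, a transport inequality for the data and a bounded sum of stepsizes. They also show that deleting an example amounts to relabeling it at each step, an idea going back to Craven & Wahba (1979) that underlies our Lemma A.1. Other guarantees for iterative or kernel methods appear in Bellec & Tan (2024), Han & Xu (2024), Misiakiewicz & Saeed (2024) and Lu et al. (2026). All make distributional assumptions, although several handle unbounded losses or more general training rules.

**Distinguishing signal and noise.** Garg et al. (2021) bound the test error using additional inputs with random labels. Random probes are also a classical way to estimate traces and diagonals (Girard, 1989; Bekas et al., 2007), and Nobel et al. (2024) use them for approximate leave-one-out validation. Our denominator is such a diagonal estimate, applied to a power series.

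**Proof techniques.** Lemma B.1 adapts the counting argument of sample compression (Littlestone & Warmuth, 1986), in the a posteriori spirit of Campi & Garatti (2018). The covariance identity in Lemma B.2 is a fixed-sample version of the Skorohod isometry (Last, 2016).

## 3. Preliminaries

### 3.1. Basic Notations

**Data distribution.** The sample $\mathcal D$ consists of $n\ge2$ independent draws $z_i=(x_i,y_i)$ from an arbitrary distribution $\mathcal P$. The features $x_i$ lie in a separable Hilbert space, and $y_i\in\mathbb R$. We write $K$ for the Gram matrix and $\mathcal D_{-i}$ for the sample without $z_i$. The letters $c,C$ denote positive universal constants.

**Algorithm.** Starting from $\theta_{-1}=\theta_0=0$, we train by

$$
\theta_{s+1}=(1-\lambda)\theta_s+\mu(\theta_s-\theta_{s-1})+\eta\sum_j r_j(s)x_j,\qquad r_j(s)=y_j-\langle\theta_s,x_j\rangle .
$$

The stepsize $\eta$, momentum $\mu$ and weight decay $\lambda$ are arbitrary fixed numbers. They are kept unchanged when examples are deleted. *Plain gradient descent* means $\lambda=\mu=0$.

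The stopping time is $t\in\{1,2,\dots,\infty\}$. The case $t=\infty$ always refers to plain gradient descent with $0<\eta<2/\|K\|$. Its limit is the minimum-norm least-squares solution, whatever the value of $\eta$.

**Loss.** The test loss $\ell(y,\hat y)\in[0,1]$ is $1$-Lipschitz in $\hat y$. Our target is the risk of the model actually trained,

$$
\mathcal L=\mathbb E_{(x,y)\sim\mathcal P}\,\ell(y,\langle\theta_t,x\rangle).
$$

**Curves.** For finite $t$, we identify a curve $f(0),\dots,f(t)$ with the series $\sum_s f(s)\zeta^s$ modulo $\zeta^{t+1}$. A curve with $f(0)\ne0$ is invertible. The coefficient norms satisfy $\|ff'\|_1\le\|f\|_1\|f'\|_1$ and $\|ff'\|_\infty\le\|f\|_1\|f'\|_\infty$. The constant curve is $\mathbf 1=1+\zeta+\dots+\zeta^t$, and multiplying by it takes partial sums. The vector of training residual curves is

$$
r=\mathbf 1\,(I+\varphi K)^{-1}y,\qquad \varphi=\frac{\eta\zeta}{1-(1-\lambda+\mu)\zeta+\mu\zeta^2}. \tag{2}
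$$

### 3.2. Held-Out Residuals

Let $T$ be a training set and $z=(x,y)$ a further example. Put $k_x=(\langle x,x_j\rangle)_{j\in T}$. The label weights and the residual curve at $z$ are

$$
h(z|T)=\varphi(I+\varphi K_T)^{-1}k_x,\qquad e(z|T)=\mathbf 1\Big(y-\sum_{j\in T}h_j(z|T)y_j\Big).
$$

For $t=\infty$, we set $h(z|T)=K_T^+k_x$ and $\mathbf 1=1$. The quantities $h_j$ and $e$ are then numbers, viewed as curves with one coefficient, and $e(t)$ means $e$.

Write $h_{ij}=h_j(z_i|\mathcal D_{-i})$ and $e_i=e(z_i|\mathcal D_{-i})$. The leave-one-out loss is

$$
\mathcal L_{\rm loo}=\frac1n\sum_i\ell\big(y_i,y_i-e_i(t)\big).
$$

We measure how strongly label noise reaches example $i$ by

$$
A_i=\sum_s\Big(\sum_{j\ne i}h_{ij}(s)^2\Big)^{1/2},\qquad N_i=\Big(1+\sum_{j\ne i}\|h_{ij}\|_1^2\Big)^{1/2}.
$$

Minkowski's inequality gives $N_i\le1+A_i$.

## 4. Certifying Generalization via the REF Quotient

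Section 4.1 defines the estimator. Section 4.2 gives the confidence interval, and Sections 4.3 and 4.4 study its width.

### 4.1. The REF Quotient

**Algorithm 1 (Estimating the test loss).**

1. Train on the true labels and record the residual curves $r_i$.
2. For $a=1,\dots,m$, train on the same inputs with independent uniform labels $\xi_i^a\in\{\pm1\}$, and record the residual curves $r_i^a$. Set $\nu_i^a=\xi_i^ar_i^a$ and $\nu_i=\frac1m\sum_a\nu_i^a$.
3. Compute the *REF quotient* and the *noise spread*,
$$
\hat e_i=\mathbf 1\cdot\frac{r_i}{\nu_i},\qquad \hat A_i=\frac1m\sum_a\Big\|\frac{\nu_i^a}{\nu_i}-1\Big\|_1 .
$$
4. Output $\widehat{\mathcal L}=\frac1n\sum_i\ell(y_i,y_i-\hat e_i(t))$.

Given thresholds $b,v\ge1$, we *flag* example $i$ if $\|\hat e_i\|_\infty>b$ or $\hat A_i>v$. Let $\hat p(b,v)$ be the flagged fraction.

For finite $t$, the quotients exist because $\nu_i(0)=1$. For $t=\infty$, a quotient means the limit, as $\zeta\uparrow1$, of the ratio of the untruncated series. If a required limit is not finite or does not exist, we flag the example and set $\hat e_i=0$. When $K$ is invertible and the denominator below is nonzero, the limit is

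$$
\hat e_i=\frac{\sum_{s\ge0}r_i(s)}{\sum_{s\ge0}\nu_i(s)} . \tag{3}
$$

The next identity makes (1) precise.

**Proposition 4.1 (Quotient identity).** *Let $d_i^a=\xi_i^a\sum_{j\ne i}h_{ij}\xi_j^a$ and $d_i=\frac1m\sum_a d_i^a$. Then*

$$
e_i=(1-d_i)\,\hat e_i,\qquad d_i-d_i^a=(1-d_i)\Big(\frac{\nu_i^a}{\nu_i}-1\Big). \tag{4}
$$

*For $t=\infty$, these identities hold whenever the limits exist, and the limits exist if $d_i\ne1$.*

The curve $d_i$ has mean zero, and its norm is at most of order $A_i/\sqrt m$. The quotient therefore approximates the held-out residual.

### 4.2. Validity under Every Distribution

**Settings.** We assume only what is stated in Section 3. For $b,v\ge1$ and $\delta\in(0,1)$, define

$$
\rho(b,v,\delta)=\min\left\{\frac{bv}{\sqrt{n\delta}},\ \Big(\frac{bv\log(2/\delta)}{\sqrt n}\Big)^{1/2}\right\}.
$$

**Theorem 4.2 (Distribution-free certificate).** *There is a universal constant $C_0$ with the following property. In the setting of Section 3, fix any $\mathcal P$, $t$, $m$, $b$, $v$ and $\delta$. With probability at least $1-\delta$ over the sample and the random labels,*

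$$
|\widehat{\mathcal L}-\mathcal L|\le 3\hat p(b,v)+C_0\,bv\sqrt{\frac{\log(2n/\delta)}m}+C_0\,\rho(b,v,\delta). \tag{5}
$$

Every term on the right is observable. If training is too unstable, many examples are flagged and the interval is wide. The statistical core of the theorem is the following statement.

**Theorem 4.3 (Leave-one-out certifies itself).** *In the setting of Section 3, fix $b,v\ge1$ and $\delta\in(0,1)$. Let $p$ be the fraction of examples with $\|e_i\|_\infty>b$ or $N_i>v$. With probability at least $1-\delta$,*

$$
|\mathcal L_{\rm loo}-\mathcal L|\le2p+C\rho(b,v,\delta).
$$

**About the assumptions.** The fraction $p$ is that of the observed sample. Nothing is assumed about other samples, or about the influence of the exceptional examples. Deleting a single one of them may change every prediction completely.

**About the thresholds.** A union bound lets us choose $b$ and $v$ from the data. Evaluate the right side of (5) at $b=2^j$, $v=2^l$ and confidence parameter $\delta/(4(j+1)^2(l+1)^2)$. Let $W_t(\delta)$ be the infimum over integers $j,l\ge0$, capped at one.

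**Corollary 4.4.** *In the setting of Section 3, $|\widehat{\mathcal L}-\mathcal L|\le W_t(\delta)$ with probability at least $1-\delta$. If $\delta$ is replaced by $\delta/(2t(t+1))$ for finite $t$ and by $\delta/2$ for $t=\infty$, the intervals hold at all times simultaneously.*

The stopping time may therefore also be chosen from the intervals. The second term in $\rho$ makes the cost logarithmic in $t$.

The proof of Theorem 4.2 has three steps.

1. We show that an unseen point is not much more likely to be exceptional than a training point. About $\sqrt n/v$ ordinary examples can be deleted together with little effect, and counting the ways to do so gives an exponential tail bound.
2. We compare the empirical and population losses on ordinary points. The influence of one example on another is bounded in terms of a ratio of their sensitivities, which may be huge. The variance involves the *product* of the two opposite influences, and in this product the ratios cancel.
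3. We show that a small observed spread $\hat A_i$ implies a small $A_i$, without assuming that the denominator was estimated accurately.

The proofs are in Appendices A–C.

### 4.3. Width of the Interval

**Settings.** Consider plain gradient descent. For finite $t$, assume $0<\eta\le1/\|K\|$ almost surely and put $\Lambda_t=1+\log t$. Put $\Lambda_\infty=1$. Define

$$
V_i=1+\sum_{j\ne i}\Big(\sum_s h_{ij}(s)\Big)^2,\qquad V=\mathbb EV_1,\qquad B^2=\max\{1,\mathbb E\|e_1\|_\infty^2\}.
$$

Thus $V$ is the expected test squared error after training on $n-1$ examples, when all labels are random signs. For $t=\infty$, $\mathbb E\|e_1\|_\infty^2$ is the same quantity for the true labels.

**Theorem 4.5 (Width).** *Under these settings, each of the following holds with probability at least $1-\delta$.*

*(a) The half-width satisfies*
$$
W_t(\delta)\le\frac{C\log n}{\delta}\left(\frac{B^2V\Lambda_t}{\min\{m,n\}}\right)^{1/4}.
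$$

*(b) For fixed $B_0,V_0\ge1$, if $\|e_i\|_\infty\le B_0$ and $V_i\le V_0$ for all $i$, then*
$$
W_t(\delta)\le C\log^2 n\left(\frac{B_0^2V_0\Lambda_t}{\delta\min\{m,n\}}\right)^{1/2}.
$$

The procedure knows none of these parameters. Suppose that the interpolator has bounded expected test squared error on true and random labels, as in benign or tempered overfitting. At fixed confidence, polylogarithmically many noise runs then give an interval of vanishing width. The same procedure remains valid on every other distribution. The proof is in Appendix D.

### 4.4. A Matching Lower Bound

**Theorem 4.6 (Lower bound).** *Let $t=\infty$, let $\ell(y,\hat y)=\min\{|y-\hat y|,1\}$, and let $q$ be an integer with $4\le q\le n/2$. There is a family of Gaussian linear models with $V=(n-2)/(q-2)$ and $B^2\le3$ such that the following holds. For every estimator $\widetilde{\mathcal L}$ that sees the entire sample, some member of the family satisfies*

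$$
\Pr\Big(|\widetilde{\mathcal L}-\mathcal L|\ge c\sqrt{V/n}\Big)\ge\frac14 .
$$

For fixed $\delta$, $m=n$ and $q\ge C\log(n/\delta)$, Theorem 4.5(b) matches this bound on the same family up to logarithmic factors. At $q=4$, the error is bounded below by a constant. Hence no valid interval can be narrow on all distributions, and $V\asymp n$ is the right threshold. Both bounds are verified in Appendix E.

## 5. Discussion

### 5.1. Comparison to REF Complexity

REF Complexity averages over examples and then divides final losses. Algorithm 1 divides whole curves and then averages. Dividing first allows examples to be memorized at different speeds. Using whole curves preserves the information that final losses lose at interpolation. Equation (3) is a quantitative form of the intuition of Teng et al. (2023): a held-out residual is small when the signal residual has small area relative to the noise residual.

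### 5.2. Why the Noise Runs Are Needed

Let all labels equal one. In one problem, every input is the same unit vector. In another, the input is uniform on $M\gg n^2$ orthogonal vectors of norm $\sqrt n$. With high probability, every residual curve in both problems is $(1-\eta n)^s$. Yet the interpolator has clipped absolute loss zero in the first problem and nearly one in the second. A valid bound that sees only the true-label residuals must therefore be nearly vacuous in the first.

## 6. Conclusion

For least-squares gradient descent on fixed features, comparing signal and noise gives a confidence interval for any bounded Lipschitz test loss. It needs no additional data, holds under every i.i.d. distribution, and remains informative after memorization.

Our constants are large and unoptimized, and we report no experiments. It remains open whether the $n^{-1/2}$ rate and a logarithmic dependence on $1/\delta$ can be obtained together. Extending the certificate to learned features would require a nonlinear substitute for Lemma A.1.

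# Appendix

Appendix A contains the algebra. Appendices B and C prove validity, and Appendices D and E prove the upper and lower bounds on the width. Repeated examples are treated as distinct indices throughout.

## A. Proof of Proposition 4.1

For $z\notin T$, let $g(z|T)$ be the row vector with entry $1$ at $z$, entry $-h_j(z|T)$ at $j\in T$, and zeros elsewhere. Then $e(z|T)=\mathbf 1\sum_jg_j(z|T)y_j$, where the sum includes $z$.

Let $t$ be finite, and let $K$ denote the Gram matrix of all examples involved. Since $\varphi$ has no constant term, $I+\varphi K_T$ is invertible. This gives a characterization:

> $(\ast)$ The vector $g(z|T)$ is the only vector $g$ supported on $T\cup\{z\}$ such that $g_z=1$ and $g(I+\varphi K)$ vanishes on $T$.

The same holds when $\varphi$ is a positive real number. As $\varphi\to\infty$, the weights converge to $K_T^+k_x$, because $k_x$ lies in the range of $K_T$.

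*Proof of Proposition 4.1.* Let $t$ be finite and $G=(I+\varphi K)^{-1}$. The entry $G_{ii}$ has constant term one, so it is invertible. By $(\ast)$, row $i$ of $G$ equals $G_{ii}\,g(z_i|\mathcal D_{-i})$. Equation (2) now gives

$$
r_i=G_{ii}e_i,\qquad \nu_i^a=\mathbf 1\,G_{ii}(1-d_i^a),\qquad \nu_i=\mathbf 1\,G_{ii}(1-d_i).
$$

Dividing proves (4).

For $t=\infty$, the series converge at every $\zeta\in(0,1)$. The same computation applies with the real number $\varphi=\eta\zeta/(1-\zeta)$, for which $G_{ii}>0$. The common factor $G_{ii}/(1-\zeta)$ cancels from each ratio. Letting $\zeta\uparrow1$ proves both claims. ∎

**Lemma A.1 (Deletion identity).** *If $T$, $H$ and $\{z\}$ are disjoint, then*

$$
g(z|T\cup H)=g(z|T)-\sum_{j\in H}h_j(z|T\cup H)\,g(z_j|T).
$$

*Proof.* Consider $g(z|T\cup H)+\sum_{j\in H}h_j(z|T\cup H)g(z_j|T)$. Its entries on $H$ cancel, its entry at $z$ is one, and its product with $I+\varphi K$ vanishes on $T$. By $(\ast)$, it equals $g(z|T)$. For $t=\infty$, take real $\varphi\to\infty$. ∎

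## B. Proof of Theorem 4.3

For a vector $g$ of curves, define the norm

$$
w(g)=\max\Big\{\frac1v\Big(\sum_j\|g_j\|_1^2\Big)^{1/2},\ \frac1b\Big\|\mathbf 1\sum_jg_jy_j\Big\|_\infty\Big\}.
$$

It satisfies $w(fg)\le\|f\|_1w(g)$ for every curve $f$. Write $w(z|T)=w(g(z|T))$, which is positive. Let $\ell(z|T)$ be the loss at $z$ after training on $T$, and set $\alpha_j(z|T)=\|h_j(z|T)\|_1/w(z|T)$. By definition,

$$
\sum_{j\in T}\alpha_j(z|T)^2\le v^2. \tag{6}
$$

For $U=T\cup H$, Lemma A.1 and the Lipschitz property of $\ell$ give

$$
\max\Big\{|w(z|U)-w(z|T)|,\ \frac{|\ell(z|U)-\ell(z|T)|}{b}\Big\}\le w(z|U)\sum_{j\in H}\alpha_j(z|U)\,w(z_j|T). \tag{7}
$$

We use only (6), (7) and the symmetry of the algorithm. For $w$, $\ell$ and functions of them, a subscript $i$ means evaluation at $(z_i|\mathcal D_{-i})$. A bar denotes expectation over a fresh $z$. The set $\mathcal G=\{i:w_i\le1\}$ has size $(1-p)n$.

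*Proof of Theorem 4.3.* The claim is trivial on samples with $p>1/2$. The two terms in $\rho$ are deterministic, so it suffices to prove the bound with each of them separately.

*First term.* We may assume $v\le\sqrt n/100$, since otherwise the bound exceeds one for large $C$. Let $\psi(z|T)$ be $5-w(z|T)$ clipped to $[0,1]$, and put

$$
M=\frac1n\sum_i\mathbb E_z\big[\psi_i\,\psi(z|\mathcal D)\,(\ell_i-\ell(z|\mathcal D))\big].
$$

Since $1-\psi\psi'\le(1-\psi)+(1-\psi')$, we have

$$
|\mathcal L_{\rm loo}-\mathcal L|\le|M|+p+\Pr_z\big(w(z|\mathcal D)>4\big).
$$

Apply Lemma B.1 with $L=0$ and $k=\lfloor\sqrt n/(100v)\rfloor$. With probability at least $1-\delta/2$, either $p>1/2$ or the last term is at most $p+Cv\log(4/\delta)/\sqrt n$. Lemma B.2 and Markov's inequality give $|M|\le Cbv/\sqrt{n\delta}$ with probability at least $1-\delta/2$. Together these prove the bound.

*Second term.* Let $\epsilon^2=bv\log(2/\delta)/\sqrt n$. We may assume $\epsilon\le1/200$. Take $k=\lceil\log(2/\delta)/\epsilon\rceil$, so that $kv/\sqrt n\le2\epsilon/b\le1/100$. Lemma B.1 with $L=\ell$ and confidence parameter $\delta/2$ gives

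$$
1+\mathcal L\ge1+\mathcal L_{\rm loo}-2p-C\epsilon .
$$

The choice $L=1-\ell$ gives the opposite inequality. ∎

**Lemma B.1 (Counting deletions).** *Let $L$ be one of the functions $0$, $\ell$ and $1-\ell$. Put $\beta=0$ in the first case and $\beta=b$ otherwise. Let $k\ge1$ be an integer with $\kappa:=kv/\sqrt n\le1/100$, and define*

$$
\hat q=\frac1n\sum_{i\in\mathcal G}(1+L_i),\qquad q=\mathbb E_z\big[(1+L(z|\mathcal D))\,\mathbb I\{w(z|\mathcal D)\le4\}\big].
$$

*With probability at least $1-\delta$, either $p>1/2$ or*

$$
q\ge\hat q-240\beta\kappa-\frac{2+2\log(2/\delta)}k .
$$

*Proof.* Let $Q(z|T)=(1+L(z|T))\,\mathbb I\{w(z|T)\le2\}$. For an ordered $k$-tuple $J$ of distinct indices, let $T_J=\mathcal D\setminus J$. Define

$$
Z=n^{-k}\sum_J\ \prod_{j\in J}\frac{Q(z_j|T_J)}{\bar Q(T_J)+1/k}.
$$

Given $T_J$, the examples in $J$ are i.i.d. from $\mathcal P$. Each product therefore has expectation at most one, so $Z\le1/\delta$ with probability at least $1-\delta$. It remains to bound $Z$ from below for a fixed sample with $p\le1/2$.

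*Step 1: a random tuple.* Draw the $k$ entries of $J$ independently from

$$
\pi_i=\frac{(1+L_i)\,\mathbb I\{i\in\mathcal G\}}{n\hat q}.
$$

Since $\hat q\ge1/2$, we have $\pi_i\le4/n$. Let $\alpha$ be any nonnegative vector with $\sum_i\alpha_i^2\le v^2$. One draw of $\alpha_i$ has second moment at most $4v^2/n$. A sum $s$ of at most $k$ draws thus has mean at most $2\kappa$ and variance at most $4\kappa^2/k$. Using Chebyshev's inequality,

$$
\mathbb Es\le2\kappa,\qquad \Pr(s>1/4)\le100\kappa^2/k. \tag{8}
$$

For each entry $j$ of $J$, let $s_j$ be the sum of $\alpha_i(z_j|\mathcal D_{-j})$ over the other entries $i$, counting a repeat of $j$ as zero. For a fresh $z$, let $s(z)=\sum_{i\in J}\alpha_i(z|\mathcal D)$. By (6), estimate (8) applies to both, conditionally on $j$ or $z$. Call $J$ *regular* if:

1. its entries are distinct;
2. $s_j\le1/4$ for every $j\in J$;
3. $\sum_{j\in J}s_j\le20k\kappa$;
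4. $\mathbb E_z\big[8\beta s(z)+2\,\mathbb I\{s(z)>1/4\}\big]\le160\beta\kappa+1/k$.

The first condition fails with probability at most $2k^2/n\le2\kappa^2$, and the second with probability at most $100\kappa^2$. By (8) and Markov's inequality, each of the last two fails with probability at most $1/10$. So $J$ is regular with probability at least $1/2$.

*Step 2: the numerator.* Fix a regular $J$, and let $w^*=\max_{j\in J}w(z_j|T_J)$. Apply (7) with $z=z_j$ and $U=\mathcal D_{-j}$. Since $w_j\le1$, we get $w^*\le1+w^*/4$, and hence $w^*\le2$. The same inequality gives $|L(z_j|T_J)-L_j|\le2\beta s_j$. The function $\log(1+\cdot)$ is $1$-Lipschitz on $[0,1]$, so condition 3 yields

$$
\prod_{j\in J}Q(z_j|T_J)\ge e^{-40\beta k\kappa}\prod_{j\in J}(1+L_j).
$$

*Step 3: the denominator.* Suppose that $s(z)\le1/4$ and $w(z|T_J)\le2$. Inequality (7) gives $w(z|\mathcal D)\le2+w(z|\mathcal D)/2$, so $w(z|\mathcal D)\le4$. It then gives $|L(z|T_J)-L(z|\mathcal D)|\le8\beta s(z)$. Since $Q\le2$, condition 4 implies

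$$
\bar Q(T_J)\le q+160\beta\kappa+1/k .
$$

*Step 4: conclusion.* The tuple $J$ has probability $\prod_{j\in J}(1+L_j)/(n\hat q)^k$. Summing over regular tuples,

$$
Z\ge\frac12\left(\frac{\hat q\,e^{-40\beta\kappa}}{q+160\beta\kappa+2/k}\right)^k .
$$

If $Z\le1/\delta$, then

$$
q+160\beta\kappa+\frac2k\ge\hat q\exp\Big(-40\beta\kappa-\frac{\log(2/\delta)}k\Big).
$$

The claim follows from $e^{-u}\ge1-u$ and $\hat q\le2$. ∎

**Lemma B.2 (Opposite influences cancel).** *For every distribution, $\mathbb EM^2\le Cb^2v^2/n$.*

*Proof.* Write $\tilde w=\max\{1,w\}$ and $F=\psi\ell$, and abbreviate $T\cup\{z_j\}$ to $T+j$. We first claim that for $f\in\{\psi,F\}$,

$$
|f(z|T+j)-f(z|T)|\le400\,b\,\alpha_j(z|T+j)\,\frac{\tilde w(z_j|T)}{\tilde w(z|T)} . \tag{9}
$$

Put $w=w(z|T)$, $w'=w(z|T+j)$ and $u=\alpha_j(z|T+j)\,w(z_j|T)$. By (7), $|w-w'|\le uw'$, and the left side of (9) is at most $\min\{1,2buw'\}$. There are three cases.

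- If $w'\le10$ and $w\le20$, the left side is at most $20bu\le400bu/\tilde w$.
- If $w'\le10$ and $w>20$, then $u\ge w/20$, so the right side exceeds one.
- If $w'>10$, the left side is zero unless $w<5$. In that event $u\ge1/2$, so the right side again exceeds one.

This proves (9). Averaging over $z$ gives

$$
|\bar f(T+j)-\bar f(T)|\le400\,b\,\bar\alpha_j(T+j)\,\tilde w(z_j|T). \tag{10}
$$

By Jensen's inequality, $\bar\alpha$ also satisfies (6).

Now define
$$
\Gamma(z|T)=F(z|T)\bar\psi(T)-\psi(z|T)\bar F(T).
$$
Then $|\Gamma|\le1$ and $\mathbb E_z\Gamma(z|T)=0$. Combining (9), (10) and $F\le\psi\le5/\tilde w$, we obtain

$$
|\Gamma(z|T+j)-\Gamma(z|T)|\le Cb\,\big(\alpha_j(z|T+j)+\bar\alpha_j(T+j)\big)\frac{\tilde w(z_j|T)}{\tilde w(z|T)} . \tag{11}
$$

Let $T=\mathcal D\setminus\{z_1,z_2\}$. Since $\Gamma$ is centered in its first argument,

$$
\mathbb E[\Gamma(z_1|T+2)\Gamma(z_2|T+1)]=\mathbb E\Big[\big(\Gamma(z_1|T+2)-\Gamma(z_1|T)\big)\big(\Gamma(z_2|T+1)-\Gamma(z_2|T)\big)\Big].
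$$

Indeed, each of the three extra terms vanishes after integrating over $z_1$ or $z_2$. Apply (11) to both factors on the right. The two ratios of $\tilde w$ are reciprocal and cancel. By symmetry and (6), $\mathbb E\alpha_2(z_1|T+2)^2$ and $\mathbb E\bar\alpha_2(T+2)^2$ are at most $v^2/(n-1)$. Cauchy–Schwarz therefore bounds the expectation by $Cb^2v^2/n$.

Consequently, $M'=\frac1n\sum_i\Gamma(z_i|\mathcal D_{-i})$ satisfies $\mathbb EM'^2\le1/n+Cb^2v^2/n$. Finally, $M=\frac1n\sum_i(F_i\bar\psi(\mathcal D)-\psi_i\bar F(\mathcal D))$. Using (10) and $\psi_i\tilde w_i\le5$,

$$
|M-M'|\le\frac{Cb}n\sum_i\bar\alpha_i(\mathcal D)\le\frac{Cbv}{\sqrt n}.
$$

This completes the proof. ∎

## C. Proof of Theorem 4.2

*Proof.* We may assume $m\ge C_1v^2\log(4n/\delta)$, with $C_1$ from Lemma C.1, since otherwise (5) is trivial for large $C_0$. Apply that lemma with confidence parameter $\delta/2$. Every unflagged example then has $\|e_i\|_\infty\le2b$ and $N_i\le1+C_1v$, and

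$$
|\widehat{\mathcal L}-\mathcal L_{\rm loo}|\le\hat p(b,v)+C_1bv\sqrt{\log(4n/\delta)/m}.
$$

Now apply Theorem 4.3 with thresholds $(2b,\,1+C_1v)$ and confidence parameter $\delta/2$. Its exceptional fraction is at most $\hat p(b,v)$. Adding the two bounds proves (5). ∎

**Lemma C.1 (The flags are reliable).** *There is a universal $C_1$ such that the following holds. Fix $\mathcal D$, and let $m\ge C_1v^2\log(2n/\delta)$. With probability at least $1-\delta$ over the random labels, for every $i$:*

*(a) If $i$ is unflagged, then $A_i\le C_1v$, $\|e_i\|_\infty\le2b$ and $\|\hat e_i-e_i\|_\infty\le C_1bv\sqrt{\log(2n/\delta)/m}$.*

*(b) If $A_i\le v/8$ and $\|e_i\|_\infty\le b/2$, then $i$ is unflagged.*

*Proof.* Fix $i$ and omit it from the notation. Put $\vartheta=2\sqrt{\log(8n/\delta)/m}$. We claim that, for a universal $c_0\in(0,1)$ and large enough $C_1$, each of the following fails with probability at most $\delta/(4n)$:

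$$
\|d\|_1\le\vartheta A,\qquad \frac1m\sum_a\|d^a\|_1\le3A,\qquad \frac1m\sum_a\|d^a-d\|_1\ge c_0A. \tag{12}
$$

All three are trivial if $A=0$, so assume $A>0$.

Each coefficient $d^a(s)$ is a Rademacher sum with standard deviation $\sigma_s$, where $\sum_s\sigma_s=A$. A Rademacher sum $X$ of variance $\sigma^2$ satisfies $\mathbb Ee^{X^2/(4\sigma^2)}\le\sqrt2$. Jensen's inequality with weights $\sigma_s/A$ therefore gives

$$
\mathbb Ee^{m\|d\|_1^2/(4A^2)}\le\sqrt2,\qquad \mathbb Ee^{\|d^a\|_1^2/(4A^2)}\le\sqrt2 .
$$

By Markov's inequality, the first statement in (12) fails with probability at most $\sqrt2e^{-m\vartheta^2/4}$. By independence of the runs, the second fails with probability at most $(\sqrt2e^{-9/4})^m$.

For the third, let $Y=\|d^1-d^2\|_1$. Khintchine's inequality gives $\mathbb EY\ge\sqrt{2/3}\,A$, and Minkowski's inequality gives $\mathbb EY^2\le2A^2$. By the Paley–Zygmund inequality, $\Pr(Y\ge0.4A)\ge1/12$. Group the runs into disjoint pairs. Except with probability $e^{-cm}$, a constant fraction of the pairs are at distance at least $0.4A$. The triangle inequality then gives the third statement.

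The same proof applies to curves truncated at any fixed degree $\tau$, with $A$ replaced by $A^{(\tau)}=\sum_{s\le\tau}\sigma_s$. Set $v'=2v/c_0$, and take $C_1$ large enough that $\vartheta v'\le1/2$.

*Proof of (a).* We first show that $A>v'$ forces a flag.

Let $t$ be finite, and let $\tau$ be the first degree with $A^{(\tau)}>v'$. This degree depends only on $\mathcal D$, and $\tau\ge1$ because $\sigma_0=0$. Use the first statement of (12) at degree $\tau-1$ and the third at degree $\tau$. The curve $\nu^a/\nu-1$ has no constant term. In the second identity of (4), coefficients up to degree $\tau$ therefore involve $1-d$ only up to degree $\tau-1$. Hence

$$
2v<c_0A^{(\tau)}\le\big(1+\vartheta A^{(\tau-1)}\big)\hat A\le\tfrac32\hat A,
$$

and the example is flagged.

For $t=\infty$, an unflagged example satisfies $c_0A\le v(1+\vartheta A)$ by (4) and (12). Since $v\vartheta\le c_0/4$, this implies $A\le v'$.

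In both cases, an unflagged example has $A\le v'$, and so $\|d\|_1\le\vartheta v'\le1/2$. The identity $e=(1-d)\hat e$ gives $\|e-\hat e\|_\infty\le\vartheta v'b$ and $\|e\|_\infty\le2b$.

*Proof of (b).* Here $\|d\|_1\le1/2$, so the quotients exist and $\|(1-d)^{-1}\|_1\le2$. By (4) and (12), $\|\hat e\|_\infty\le b$ and $\hat A\le2(3+\vartheta)A\le v$.

We used at most four events for each example. A union bound completes the proof. ∎

## D. Proof of Theorem 4.5

*Proof.* Put $\gamma=\min\{m,n\}^{-1/2}$, and fix powers of two $b,v\ge1$. Let $p'$ be the fraction of examples with $A_i>v/8$ or $\|e_i\|_\infty>b/2$. We claim that with probability at least $1-\delta/2$,

$$
W_t(\delta)\le3p'+Cbv\gamma\log^2n/\sqrt\delta . \tag{13}
$$

If $\max\{b,v\}>\sqrt n$, or if $m$ is too small for Lemma C.1 at level $\delta/2$, the right side exceeds one. Otherwise, Lemma C.1(b) gives $\hat p(b,v)\le p'$. Moreover, the confidence parameter assigned to $(b,v)$ in the definition of $W_t$ is at least $c\delta/\log^4n$. Using the first term in $\rho$ proves (13).

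For (b), round $2B_0$ and $8\sqrt{V_0\Lambda_t}$ up to powers of two, and take these as $b$ and $v$. Under the stated condition, Lemma D.1 gives $p'=0$.

For (a), let $D=B\sqrt{V\Lambda_t}$ and $u^2=1/(\sqrt{D\gamma}\,\log n)$. If $u<1$, the claim is trivial. Otherwise, round $2uB$ and $8u\sqrt{V\Lambda_t}$ up to obtain $b$ and $v$. Lemma D.1 and Markov's inequality give $\mathbb Ep'\le2/u^2$. Thus $p'\le4/(\delta u^2)$ with probability at least $1-\delta/2$. Substituting in (13) gives $W_t(\delta)\le C\sqrt{D\gamma}\,\log n/\delta$. ∎

**Lemma D.1.** *Under the settings of Section 4.3, $A_i^2\le\Lambda_t(V_i-1)$.*

*Proof.* For $t=\infty$ this is an equality. For finite $t$ and $T=\mathcal D_{-i}$, the coefficient vectors of the weights are $h(s)=\eta(I-\eta K_T)^{s-1}k_{x_i}$ for $1\le s\le t$. Cauchy–Schwarz gives $A_i^2\le\Lambda_t\sum_{s=1}^ts\|h(s)\|^2$. Each eigenvalue $u$ of $I-\eta K_T$ lies in $[0,1]$, so

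$$
\sum_{s=1}^tsu^{2(s-1)}\le\sum_{s=1}^tsu^{s-1}\le\Big(\sum_{s=1}^tu^{s-1}\Big)^2 .
$$

Summing over eigendirections gives $\sum_ss\|h(s)\|^2\le\|\sum_sh(s)\|^2=V_i-1$. ∎

## E. Proof of Theorem 4.6

*Proof.* Let the dimension be $d=n-q$. Take $x\sim N(0,I_d)$ and $y=\langle\theta^*,x\rangle+\sigma\varepsilon$, with independent standard normal $\varepsilon$. The family contains all $\theta^*\in\mathbb R^d$ and the two noise levels

$$
\sigma_0^2=q/n,\qquad \sigma_1^2=(1+q^{-1/2})\,\sigma_0^2 .
$$

By the inverse Wishart law, $V_i-1$ is distributed as a ratio $\chi^2_d/\chi^2_q$ of independent variables. Hence $V=(n-2)/(q-2)$ and $\mathbb Ee_i^2=\sigma^2V\le3$.

*The two risks differ.* Let $X$ be the design matrix. The least-squares solution is $\hat\theta=\theta^*+\sigma(X^\top X)^{-1/2}\omega$, where $\omega\sim N(0,I_d)$ is independent of $X$. Its risk is $\Phi(\sigma R)$, where

$$
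R^2=1+\omega^\top(X^\top X)^{-1}\omega,\qquad \Phi(s)=\mathbb E\min\{s|\varepsilon|,1\}.
$$

The variable $R^2-1$ is distributed as $\chi^2_d/\chi^2_{q+1}$. Therefore $\mathbb E(\sigma_0R)^2\le4/3$ and $\mathbb E(\sigma_0R)^{-2}\le5/4$. By Markov's inequality, $\sigma_0R\in[1/6,6]$ with probability at least $0.92$. The derivative of $\Phi$ is bounded below by a positive constant on $[1/6,8]$. On this event,

$$
\Phi(\sigma_1R)-\Phi(\sigma_0R)\ge c/\sqrt q. \tag{14}
$$

*The two samples can be coupled.* Draw $\theta^*\sim N(0,\tau^2I_d)$, and use the same $X$ and $\omega$ at both noise levels. Given $X$, the labels are determined by $\hat\theta$ and the least-squares residual vector. This vector has law $N(0,\sigma^2I_q)$ on the orthogonal complement of the columns of $X$, independently of $(\omega,\hat\theta)$.

Given $(X,\omega)$, the total variation distance between the two laws of $\hat\theta$ tends to zero as $\tau\to\infty$. By dominated convergence, so does its expectation. The two residual laws have KL divergence

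$$
\frac q2\Big(q^{-1/2}-\log(1+q^{-1/2})\Big)\le\frac14,
$$

so their total variation distance is below $0.36$ by Pinsker's inequality.

For large $\tau$, we can thus couple the experiments so that, with probability above $1/2$, the samples coincide and (14) holds. Give the estimator the same internal randomness in both. On this event, it errs by at least $c/(2\sqrt q)$ in one of the two experiments. For one noise level, and then for some fixed $\theta^*$, such an error has probability at least $1/4$. Since $V/n\le2/q$, the theorem follows. ∎

*The matching upper bound.* If $q\ge C\log(n/\delta)$, chi-squared tail bounds give $\max_iV_i\le Cn/q$ with probability at least $1-\delta$. Given the inputs, $e_i\sim N(0,\sigma^2V_i)$. Hence $\max_i|e_i|\le C\sqrt{\log(n/\delta)}$ outside a further event of probability $\delta$. For fixed $\delta$ and $m=n$, Theorem 4.5(b) then gives $W_\infty(\delta)=\widetilde O(\sqrt{V/n})$ with probability at least $1-3\delta$.
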